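\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,algorithm,algorithmic,hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\ba}{\mathbf{a}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calN}{\mathcal{N}}
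\newcommand{\calS}{\mathcal{S}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\PG}{\widetilde{\mathcal{P}}_G}
\newcommand{\Range}{\mathrm{Range}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hel}{d_{\mathrm{H}}^2}

\title{Misspecified Phase Retrieval with Generative Priors:\\ Optimal Rates Beyond $1/\sqrt{m}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much accuracy is lost in phase retrieval when the link function is unknown. A signal $\bx$ in the range of an $L$-Lipschitz generative model, with inputs in a $k$-dimensional ball of radius $r$, is observed through $m$ Gaussian measurements $y=f(\ba^T\bx)$. Existing guarantees for an unknown $f$ are no better than $\sqrt{K/m}$, where $K=k\log(Lrm)$, even without noise. We show that the optimal noiseless error is of order $K/m^2$, both for Lipschitz links and for arbitrary strictly increasing functions of $|\ba^T\bx|$. For piecewise $\beta$-smooth links with $\beta\ge1$, which need not be monotone, it is of order $K/\big(m^{\beta+1}\log^{\lfloor\beta\rfloor-1}(em/K)\big)$. More generally, we find the minimax error up to constant factors at every noise level $\sigma$. It has three regimes, and it agrees with the known-link rate precisely when $\sigma\gtrsim m^{-\beta}$. Given a weakly correlated starting point and exact projections, a two-step algorithm attains the optimal error with $O(\log m)$ projections, without knowing $\beta$ or $\sigma$.
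\end{abstract}

\section{Introduction}

In compressed sensing (CS), a structured signal $\bx\in\bbR^n$ is observed through linear measurements $\ba^T\bx+\eta$. In phase retrieval (PR), the sign is lost, and typical models are
\begin{equation}\label{eq:pr}
 y=|\ba^T\bx|+\eta,\qquad y=|\ba^T\bx+\eta|,\qquad y=(\ba^T\bx)^2+\eta .
\end{equation}
In both problems, once there are enough measurements, the error is proportional to the size of the noise $\eta$. A better instrument therefore gives a better reconstruction.

This conclusion relies on knowing the response of the instrument exactly. The {\em single index model} (SIM) removes that requirement by writing
\begin{equation}\label{eq:sim}
 y=f(\ba^T\bx),
\end{equation}
with an unknown and possibly random link function $f$. {\em Misspecified phase retrieval} (MPR)~\cite{neykov,yang} is the case in which
\begin{equation}\label{eq:nu}
 \nu:=\mathrm{Cov}\big[y,(\ba^T\bx)^2\big]>0 .
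\end{equation}
Liu, Wang and Liu~\cite{source} studied MPR for signals in the range of an $L$-Lipschitz generative model with $k$-dimensional inputs~\cite{bora}. Assuming a weakly correlated starting point and exact projections, they proved that a two-step algorithm has error of order
\begin{equation}\label{eq:old}
 \sqrt{\frac{(k\log L)(\log m)}{m}}
\end{equation}
from $m$ samples, and they conjectured this rate to be near-optimal.

The bound~\eqref{eq:old} does not improve as the noise vanishes, because the unknown nonlinearity is itself treated as noise of constant size. For clean data, it thus suggests that the entire error is caused by not knowing $f$. This leaves open how much of that error is unavoidable.

In this paper, we answer this question with matching upper and lower bounds, and we find that very little of it is. Write $K$ for the effective dimension, which is about $k\log L$. For a noiseless Lipschitz link, reaching error $\eps$ takes order $K+\sqrt{K/\eps}$ samples, whereas~\eqref{eq:old} asks for more than $K/\eps^2$.

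\subsection{Related Work}

\textbf{SIM and MPR at the $1/\sqrt m$ rate}: Estimators that ignore the link were analyzed for general structured signals in~\cite{pv,pvy}, where~\cite{pvy} also proves minimax optimality under large noise. Generative and diffusion priors are treated in~\cite{glasso,tang}. These works need $\mathrm{Cov}[y,\ba^T\bx]\ne0$, which excludes~\eqref{eq:pr}. Under~\eqref{eq:nu}, sparse signals are treated in~\cite{neykov,yang} and generative priors in~\cite{source}, the latter building on~\cite{lgs,gpca}. Estimating the link can improve the asymptotic variance~\cite{eftekhari,sawaya}. None of these results gives a rate faster than $1/\sqrt m$.

\textbf{Faster rates at low noise}: The closest earlier work is that of Pananjady and Foster~\cite{pf}, who raised the question of adapting to low noise in SIMs, including real PR. For unstructured signals, they estimate an inverse link and obtain fast rates that depend on the error of this estimate. They also give upper and lower bounds on identifiability in the noiseless model. Our optimal noiseless error is of smaller order than the product of $\sqrt{K/m}$ and the error of estimating the link, and our algorithm for smooth links needs no inverse.

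For one-bit measurements, the optimal error is the dimension divided by $m$, up to logarithms~\cite{jacques,mm}, and the same holds for one-bit PR~\cite{cy}. Estimation from the ranks of the observations goes back to~\cite{han}. For ranks of linear measurements in fixed dimension, the simulations in~\cite{fpq} show a squared error decaying as $m^{-4}$, in agreement with the exponent that we prove. We are not aware of earlier matching bounds for~\eqref{eq:sim} with an unknown link across all noise levels, even for unstructured signals.

\textbf{Techniques}: Removing an unknown function by differencing nearby observations is classical in partially linear models~\cite{yatchew}, and unusually close design points are exploited for variance estimation in~\cite{shen}. Localizing along a current estimate of the index appears in~\cite{hjs}. The shrinking windows of our rank-based algorithm resemble margin-based active learning~\cite{balcan} and adaptive one-bit thresholds~\cite{baraniuk}, although our measurements are non-adaptive. Placing a packing in the range of a Lipschitz generative model is an idea from~\cite{kamath,lslower}.

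\subsection{Contributions}

Let $K=k\log(Lrm)$, where $r$ is the radius of the latent ball.
\begin{itemize}
 \item We give a two-step algorithm for MPR with piecewise $\beta$-smooth links, for any $\beta\ge1$, and noise level $\sigma$. It uses the same two algorithmic assumptions as~\cite{source}, needs only $m=\Omega(K)$ samples, and adapts to $\beta$ and $\sigma$. Its error is at most of order
 \begin{equation}\label{eq:intro}
  \sigma\sqrt{\frac Km}+\sqrt{\frac{\sigma K}{m^{\beta+1}}}+\frac{K}{m^{\beta+1}},
 \end{equation}
 with a further logarithmic gain when $\beta\ge2$ (Theorem~\ref{thm:smooth}).
 \item For links that increase with $|\ba^T\bx|$, we attain~\eqref{eq:intro} with $\beta=1$ from the ranks of the observations alone. No continuity or moment condition on the link is needed (Theorem~\ref{thm:rank}).
 \item We prove that both results are optimal up to constant factors, including all logarithms, at every noise level (Theorem~\ref{thm:lower}). In particular, for these links, the conjecture of~\cite{source} is correct at constant noise, while the optimal error is polynomially smaller at low noise.
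\end{itemize}

\section{Problem Formulation}

\subsection{Notation}

Vectors and matrices are in boldface, and $\|\cdot\|$ is the Euclidean norm. We write $B^k(r)$ for the ball of radius $r$ in $\bbR^k$ and $\calS^{n-1}$ for the unit sphere in $\bbR^n$, where $n\ge2$. The standard normal density and distribution function are $\varphi$ and $\Phi$. The function $\psi_\tau(s)=\max\{-\tau,\min\{s,\tau\}\}$ clips its argument at level $\tau$. The positive constants $C$ and $c$ may change between occurrences and depend only on the parameters that are fixed in the theorem at hand. We write $a\asymp b$ if $ca\le b\le Ca$.

\subsection{Setup}\label{sec:setup}

We work under the following assumptions.
\begin{itemize}
 \item We observe $\ba_i$ and $y_i=f_i(\ba_i^T\bx)$ for $i\le m$. The $\ba_i$ are i.i.d.\ $\calN(\mathbf 0,\bI_n)$, and the $f_i$ are i.i.d.\ copies of a random function $f$, independent of the $\ba_i$.
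 \item The signal $\bx$ is a fixed element of $\Range(G)$, where $G:B^k(r)\to\calS^{n-1}$ is $L$-Lipschitz and $Lr\ge1$. We set $K:=k\log(Lrm)$ and assume that $m\ge\max\{K,3\}$.
 \item For any $\bs\in\bbR^n$, we can compute a minimizer $\bz\in B^k(r)$ of $\|G(\bz)-\bs\|$.
 \item We have a fixed unit vector $\bw^{(0)}$ with $\bx^T\bw^{(0)}\ge c_0$, where $c_0>0$ is an arbitrarily small constant. Data-dependent starting points are discussed in Remark~\ref{rem:init}.
\end{itemize}

We consider two classes of links. In the first, $B\ge1$ is a fixed constant.

\begin{definition}[Smooth links]\label{def:F}
 Let $\beta\ge1$, $d=\lceil\beta\rceil$ and $\sigma\in[0,1]$. We write $f\in\calF(\beta,\sigma)$ if the following hold.
 \begin{enumerate}
  \item Almost surely, $f$ is locally Lipschitz, with $|f'(s)|\le B(1+|s|)$ almost everywhere. Moreover, $\bbE[y^2]\le B^2$ and $\nu\ge1/B$.
  \item There is a deterministic function $f_0$ such that $\bbE|f(s)-f_0(s)|\le\sigma$ for every $s$.
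  \item At most $B$ breakpoints cut $\bbR$ into open intervals, on each of which $f_0$ has $d-1$ derivatives and
  \[
   \big|f_0^{(d-1)}(s)-f_0^{(d-1)}(s')\big|\le B(1+|s|)\,|s-s'|^{\beta-d+1}\quad\text{whenever }|s-s'|\le1 .
  \]
 \end{enumerate}
\end{definition}

\begin{definition}[Monotone links]\label{def:M}
 We write $f\in\calM(\sigma)$ if there is a nondecreasing function $H:\bbR\to[-\infty,\infty]$ such that $\bbE\big|H(f(s))-|s|\big|\le\sigma$ for every $s$.
\end{definition}

\begin{remark}\label{rem:examples}
 Let $\eta\sim\calN(0,\sigma^2)$. For every $\beta$, with a suitable $B$, the class $\calF(\beta,\sigma)$ contains the models in~\eqref{eq:pr}, as well as the links $|s|+2\tanh|s|+\eta$ and $2s^2+3\sin|s|+\eta$ tested in~\cite{source}. The class $\calF(1,0)$ also contains links that are monotone on no interval. The class $\calM(\sigma)$ contains $h(|s|+\eta)$ for every strictly increasing $h$, however irregular.
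\end{remark}

We next define the rate. Let $q=\lfloor\beta\rfloor$, let $U_1,U_2,\ldots$ be independent and uniform on $[0,1]$, and set
\begin{equation}\label{eq:N}
 \Lambda_q(\gamma):=\bbP(U_1\cdots U_q\le\gamma),\qquad N(s):=m\,\Lambda_q(m^\beta s).
\end{equation}
Informally, $N(s)$ counts the samples at which an unknown $\beta$-smooth function can be predicted to accuracy $s$ from its values at the other samples. Let $s_*\in(0,m^{-\beta}]$ solve $N(s_*)=K$, and define
\begin{equation}\label{eq:eps}
 \bar s:=\max\{\sigma,s_*\},\qquad \eps_\beta(\sigma):=\bar s\,\sqrt{K/N(\bar s)} .
\end{equation}
For $\gamma\le1$, we have $\Lambda_q(\gamma)=\gamma\sum_{i<q}\log^i(1/\gamma)/i!\asymp\gamma\log^{q-1}(e/\gamma)$. Hence
\begin{equation}\label{eq:regimes}
 \eps_\beta(\sigma)\asymp
 \begin{cases}
  \displaystyle\sigma\sqrt{\frac Km}, & \sigma\ge m^{-\beta},\\[3mm]
  \displaystyle\sqrt{\frac{\sigma K}{m^{\beta+1}\log^{q-1}\big(e/(\sigma m^\beta)\big)}}, & s_*\le\sigma\le m^{-\beta},\\[5mm]
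  \displaystyle s_*\asymp\frac{K}{m^{\beta+1}\log^{q-1}(em/K)}, & \sigma\le s_* .
 \end{cases}
\end{equation}
For $1\le\beta<2$, this has the same order as~\eqref{eq:intro}.

\section{Algorithm}\label{sec:algo}

Fix an integer $D\ge1$, the largest smoothness to which we wish to adapt. Let $\delta=m^{-D-2}$, and let $\calD$ be the set of integer powers of two in $[\delta,1/\delta]$.

We use a {\em rounded projection} $\PG(\bs)$. It computes a minimizer $\bz$ of $\|G(\bz)-\bs\|$, rounds each coordinate toward zero to a multiple of $\delta/(L\sqrt k)$, and applies $G$. Rounding moves the output by at most $\delta$ and places it in a fixed set $\calW$ with $\log|\calW|\le CK$. This will allow every iteration to reuse the same samples.

\begin{enumerate}
\item The first step is one projected power iteration~\cite{gpca,source} with bounded labels. With $m'=m$ and $\tilde y_i=\psi_T(y_i)$ for a large constant $T$, let
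\begin{equation}\label{eq:first}
 \bV=\frac1{m'}\sum_{i=1}^{m'}\tilde y_i\big(\ba_i\ba_i^T-\bI_n\big),\qquad \bx^{(0)}=\PG\big(\bV\bw^{(0)}\big),\qquad \hat\nu=\big(\bx^{(0)}\big)^T\bV\bx^{(0)} .
\end{equation}

\item The second step repeatedly updates a current estimate $\bw$. Set $\alpha=(500B^2)^{-2}$ and $M=\lfloor\alpha m/(8D)\rfloor$, and let
\[
 p_i=\ba_i^T\bw,\qquad \hat p_i=M\Phi(p_i).
\]
Sample $i$ belongs to {\em cell} $j$ if $\hat p_i\in[j,j+1)$. A cell is {\em usable} if it lies in $[\alpha M,(1-\alpha)M]$ and has at least $D+1$ samples.

A {\em configuration} is a triple $\kappa=(d,q,\gamma)$, with integers $1\le q\le d\le D$ and $\gamma\in\calD\cap(0,1]$. Define
\begin{equation}\label{eq:U}
 \calU_\kappa=\big\{(b_1,\ldots,b_d)\in(0,1]^d:\ b_{l+1}\ge2b_l\text{ for }l<d,\ \ b_1\cdots b_q\le\gamma\big\},\qquad N_\kappa=M\alpha^d\,\vol(\calU_\kappa).
\end{equation}
These do not depend on the data. We call $\kappa$ {\em admissible} if $N_\kappa\ge C_1K$, where $C_1$ is a large constant.

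In a usable cell $j$, let $i_0<i_1<\cdots<i_d$ be the first $d+1$ sample indices. The cell is {\em active} if
\begin{equation}\label{eq:active}
 \hat p_{i_0}<j+1-\alpha\qquad\text{and}\qquad \alpha^{-1}\big(\hat p_{i_1}-\hat p_{i_0},\ldots,\hat p_{i_d}-\hat p_{i_0}\big)\in\calU_\kappa .
\end{equation}
In that case, we interpolate the points $(p_{i_l},y_{i_l})$, $1\le l\le d$, by a polynomial of degree at most $d-1$. The {\em residual} $R_j$ is $y_{i_0}$ minus the value of this polynomial at $p_{i_0}$. For $\tau\in\calD$, and with $i_0=i_0(j)$, let
\begin{equation}\label{eq:S}
 \hat F_\kappa(\tau)=\frac{\#\{j\text{ active}:|R_j|>\tau\}}{N_\kappa},\qquad
 \bS_{\kappa,\tau}=\frac1{N_\kappa}\sum_{j\text{ active}}p_{i_0}\,\psi_\tau(R_j)\,\big(\ba_{i_0}-p_{i_0}\bw\big).
\end{equation}
Let $\tau_\kappa$ be the smallest $\tau\in\calD$ with $\hat F_\kappa(\tau)\le2\alpha$, or $\infty$ if there is none. We choose the admissible $\kappa$ that minimizes $\tau_\kappa/\sqrt{N_\kappa}$ and update
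\begin{equation}\label{eq:update}
 \bw^+=\PG\big(\bw+\bS_{\kappa,\tau_\kappa}/\hat\nu\big).
\end{equation}
If this expression is undefined, we keep $\bw$.
\end{enumerate}

The weight $p_{i_0}$ and the step size $1/\hat\nu$ are taken from the second step of~\cite{source}. The difference lies in the labels. Instead of subtracting their global mean, we subtract a local prediction, and we keep only the samples at which this prediction is unusually accurate. For example, with $d=1$, about $K$ pairs of the $p_i$ are within distance $K/m^2$ of each other. On each such pair, any Lipschitz link cancels up to $O(K/m^2)$, and the remaining residual reflects the error $\bw-\bx$. The procedure is summarized in Algorithm~\ref{algo}.

\begin{algorithm}[t]
\caption{Misspecified phase retrieval by local differencing}\label{algo}
{\bf Input}: $\{(\ba_i,y_i)\}_{i=1}^m$, generative model $G$, starting point $\bw^{(0)}$, constants $B$ and $D$, number of iterations $T_2$\\
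{\bf First step}: Compute $\bx^{(0)}$ and $\hat\nu$ by~\eqref{eq:first}\\
{\bf Second step}:
\begin{algorithmic}[1]
\FOR{$t=0,1,\ldots,T_2-1$}
\STATE With $\bw=\bx^{(t)}$, find the active cells, the residuals and $\tau_\kappa$ for each admissible $\kappa$
\STATE Choose $\kappa$ to minimize $\tau_\kappa/\sqrt{N_\kappa}$, and let $\bx^{(t+1)}=\bw^+$ as in~\eqref{eq:update}
\ENDFOR
\end{algorithmic}
{\bf Output}: $\hat\bx=\bx^{(T_2)}$
\end{algorithm}

\textbf{A rank-based version}: For $f\in\calM(\sigma)$, we take $D=1$ and use only comparisons between observations. In the first step, let $m'=\lfloor m/2\rfloor$ and $\tilde y_i=\sign(y_i-y_{m'+i})$.

In the second step, given $\bw$ and a dyadic width $\omega\le1$, we split $[1,2)$ into intervals of length $\omega$. Within each interval, we pair the samples whose $p_i$ fall in it, in order of index: the first with the second, the third with the fourth, and so on. If this produces $N'$ pairs $(i,i')$, we set
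\begin{equation}\label{eq:rank}
 \bw^+=\PG\Big(\bw+\frac{\omega}{2N'}\sum_{(i,i')}\sign(y_i-y_{i'})\,(\ba_i-p_i\bw)\Big),
\end{equation}
and we keep $\bw$ if $N'=0$. Iteration $t$ uses $\omega_t=\max\{2^{-t}\alpha',\omega_*\}$. Here $\alpha'$ is a small absolute power of two, and $\omega_*$ is the smallest power of two that is at least $2\sigma/\alpha'+C_2K/m^2$, for a large constant $C_2$.

\section{Theoretical Results}

Our first theorem gives the guarantee for Algorithm~\ref{algo}. All proofs are in the appendix.

\begin{theorem}\label{thm:smooth}
 Fix $B$, $D$ and $c_0$. There are constants $T$, $C_1$, $C_0$ and $C$, depending only on these, with the following property. Suppose that $m\ge C_0K$ and that $f\in\calF(\beta,\sigma)$ for some $\beta\in[1,D]$ and $\sigma\in[0,1]$. Then, with probability at least $1-e^{-K}$, the iterates of Algorithm~\ref{algo} satisfy
 \[
  \big\|\bx^{(t)}-\bx\big\|\le2^{-t}+C\,\eps_\beta(\sigma)\qquad\text{for all }t\ge0 .
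 \]
\end{theorem}

Thus $T_2=\lceil(D+2)\log_2m\rceil$ iterations give error $O(\eps_\beta(\sigma))$. Without noise, the error is already $O(K^{-\beta})$ at the minimal sample size $m\asymp K$. For the smooth examples in Remark~\ref{rem:examples} with $\sigma=0$, any prescribed polynomial rate is attained by taking $D$ large.

The next theorem shows that monotonicity can replace smoothness altogether.

\begin{theorem}\label{thm:rank}
 Fix $c_0$. There are constants $\alpha'$, $C_2$, $C_0$, $C$ and $c$ with the following property. Suppose that $m\ge C_0K$, $\sigma\le c$ and $f\in\calM(\sigma)$. Then, with probability at least $1-e^{-K}$, the rank-based version run with this value of $\sigma$ satisfies
 \[
  \big\|\bx^{(t)}-\bx\big\|\le C\,\eps_1(\sigma)\asymp\sigma\sqrt{\frac Km}+\frac{\sqrt{\sigma K}}{m}+\frac{K}{m^2}\qquad\text{for all }t\ge4\log_2m .
 \]
\end{theorem}

Finally, neither bound can be improved, whatever computation is allowed.

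\begin{theorem}\label{thm:lower}
 Fix $\beta\ge1$ and let $B\ge3$. There are constants $C$ and $c$, depending only on $\beta$, with the following property. Suppose that $\sigma\in[0,1]$, $C\le K\le\min\{m,n-1\}$ and $Lr\ge1+\sigma m$. Then there are an $L$-Lipschitz model $G:B^k(r)\to\calS^{n-1}$ and a unit vector $\bw^{(0)}$, with $\bx^T\bw^{(0)}\ge1/2$ on $\Range(G)$, such that
 \[
  \inf_{\hat\bx}\ \sup_{\bx\in\Range(G)}\ \sup_{f\in\calF(\beta,\sigma)\cap\calM(\sigma)}\ \bbP\Big(\min_{\pm}\|\hat\bx\pm\bx\|\ge c\,\eps_\beta(\sigma)\Big)\ge\frac12 .
 \]
 This remains true for links of the form $f(s)=h(|s|)+\eta$, with $\frac12\le h'\le\frac32$ and $\eta\sim\calN(0,\sigma^2/4)$.
\end{theorem}

The condition $Lr\ge1+\sigma m$ is automatic when $\sigma=0$. It also holds in the compressive setting of~\cite{source}, where $m\le n$ and $Lr$ is a large power of $n$.

\begin{remark}[The price of misspecification]
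 If $f_0$ is known, one can use $R_j=y_{i_0}-f_0(p_{i_0})$ and $\gamma=1$. The term $\gamma m^{-\beta}$ then disappears from Lemma~\ref{lem:residual} below, and the proof of Theorem~\ref{thm:smooth} gives error $O(\sigma\sqrt{K/m}+\delta)$. Comparing with~\eqref{eq:regimes}, an unknown link costs only a constant factor when $\sigma\gtrsim m^{-\beta}$, and it costs an unbounded factor as $\sigma m^\beta\to0$.
\end{remark}

\begin{remark}[Comparison with estimating the link]
 From $m$ noiseless values, a $\beta$-smooth function can be learned to accuracy $m^{-\beta}$. Treating this error as noise leads to $m^{-\beta}\sqrt{K/m}$, which corresponds to always taking $\gamma=1$. The optimal error is smaller by a further factor of order at most $\sqrt{K/m}$. In the configuration that attains it, only $O(K)$ of the $m$ samples enter each update.
\end{remark}

\begin{remark}[Initialization and projections]\label{rem:init}
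 Our proofs hold simultaneously for all starting points in $\pm\calW$ that satisfy $\bx^T\bw^{(0)}\ge c_0$. Such a point may therefore depend on the data, as a rounded projected power iterate of~\cite{source} does. The starting point is only a computational aid: by Lemma~\ref{lem:first}, a maximizer $\bw$ of $\bw^T\bV\bw$ over $\calW$ has $|\bx^T\bw|\ge1/2$, so one of $\pm\bw$ is valid.

 Unstructured signals are covered by taking $G$ to be the exponential map from $B^{n-1}(\pi)$ onto the sphere. Then $K\asymp n\log m$, and the projection is a normalization.
\end{remark}

\section{Conclusion and Future Work}

We have determined the minimax error of MPR with generative priors, for smooth and for monotone links, from constant noise down to no noise. An unknown $\beta$-smooth link is harmless above the noise level $m^{-\beta}$. Below that level, the error is governed by the rare samples whose indices nearly coincide.

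Our results are theoretical, and the constants are large and have not been optimized. As in~\cite{source}, the guarantees are for a fixed signal and real Gaussian measurements, and efficiency rests on a weak starting point and exact projections. Non-monotone links that are rougher than Lipschitz are not covered, and their optimal rates remain open.

\newpage
\appendix

\section{Auxiliary Results}

Throughout the appendix, we abbreviate $\eps=\eps_\beta(\sigma)$.

\subsection{General Auxiliary Results}

\begin{lemma}[Bernstein's inequality, {\cite[Theorem~2.10]{blm}}]\label{lem:bern}
 Let $Z_j$ be independent, with $\sum_j\bbE|Z_j|^l\le\frac{l!}{2}Vb^l$ for all integers $l\ge2$. Then, for any $\Gamma>0$, we have $|\sum_j(Z_j-\bbE Z_j)|\le b(\sqrt{2V\Gamma}+\Gamma)$ with probability at least $1-2e^{-\Gamma}$.
\end{lemma}

\begin{lemma}\label{lem:interp}
 Let $s_l=s_0+\lambda_l$ for $1\le l\le d$, where $\lambda_1>0$ and $\lambda_{l+1}\ge\frac32\lambda_l$. Let $\ell_1,\ldots,\ell_d$ be the Lagrange weights of the nodes $s_1,\ldots,s_d$ at $s_0$. Then $|\ell_l|\le3^{d-1}$. If $f_0^{(d-1)}$ is H\"older on $[s_0,s_d]$ with exponent $a\in(0,1]$ and constant $B'$, then
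 \[
  \Big|f_0(s_0)-\sum_{l=1}^d\ell_lf_0(s_l)\Big|\le B'\lambda_1\cdots\lambda_{d-1}\lambda_d^{a} .
 \]
\end{lemma}
\begin{proof}
 We have $|\ell_l|=\prod_{l'\ne l}\lambda_{l'}/|\lambda_{l'}-\lambda_l|$, and each factor is at most $3$. In terms of divided differences, the absolute interpolation error is
 \[
  \big|f_0[s_0,\ldots,s_d]\big|\prod_{l\le d}\lambda_l=\big|f_0[s_1,\ldots,s_d]-f_0[s_0,\ldots,s_{d-1}]\big|\prod_{l<d}\lambda_l .
 \]
 Both divided differences on the right are values of $f_0^{(d-1)}/(d-1)!$ on $[s_0,s_d]$.
\end{proof}

\begin{lemma}\label{lem:N}
 The function $N(s)/s$ is nonincreasing, and $N(\lambda s)\le C\sqrt\lambda\,N(s)$ for $0<\lambda\le1$ and $s\le m^{-\beta}$. Moreover, $s_*\le\eps\le\min\{\bar s,\sqrt{K/m}\}$. If $\beta\le D$ and $m\ge C$, then $\delta\le s_*$.
\end{lemma}
\begin{proof}
 The density of $U_1\cdots U_q$ is nonincreasing, so $\Lambda_q$ is concave. This gives the first claim. The second follows from $\Lambda_q(\gamma)\asymp\gamma\log^{q-1}(e/\gamma)$ and $\log\frac{e}{\lambda\gamma}\le\log\frac e\lambda\cdot\log\frac e\gamma$. Since $s^2/N(s)$ is increasing and $s_*\le\bar s\le1$, we have $s_*\le\eps\le\sqrt{K/m}$. The bound $\eps\le\bar s$ holds because $N(\bar s)\ge K$. The last claim follows from~\eqref{eq:regimes}.
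\end{proof}

\subsection{Auxiliary Results for Our Setup}\label{app:setup}

Each probabilistic lemma used for the upper bounds concerns a fixed vector $\bw$ and fixed values of $\kappa,\tau$ or $\omega$, and fails with probability at most $10e^{-\Gamma}$. There are at most $e^{CK}$ vectors in $\pm\calW\cup\{\bw^{(0)}\}$, and $O(\log^2m)$ parameter values. Since $K\ge\log m$, we can fix $\Gamma=CK$, with $C$ depending only on $D$, so that all these statements hold simultaneously with probability at least $1-e^{-K}$. In these lemmas, $C_0$ is taken sufficiently large.

Given a unit vector $\bw$, write
\begin{equation}\label{eq:decomp}
 \bx=\rho\bw+\vartheta\bu,\qquad p_i=\ba_i^T\bw,\qquad v_i=\ba_i^T\bu,\qquad g_i=\ba_i^T\bx=\rho p_i+\vartheta v_i,
\end{equation}
where $\bu\perp\bw$ is a unit vector and $\vartheta\ge0$. With $\Delta=\|\bw-\bx\|$, we have $1-\rho=\Delta^2/2$ and $\vartheta\le\Delta$.

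The components $\ba_i^\perp$ orthogonal to $\bw$ and $\bu$ are independent of $(p_i,v_i,y_i)_{i\le m}$. Hence, for any coefficients $\lambda_i$ that are functions of these variables,
\begin{equation}\label{eq:gauss}
 \sum_i\lambda_i\ba_i^\perp=\varsigma\bxi,\qquad\varsigma=\Big(\sum_i\lambda_i^2\Big)^{1/2},
\end{equation}
where $\bxi$ is a standard Gaussian vector on $\{\bw,\bu\}^\perp$.

\begin{lemma}\label{lem:proj}
 Let $\bxi$ be standard Gaussian on a fixed subspace of $\bbR^n$. With probability at least $1-e^{-\Gamma}$, for all $\be\in\bbR^n$ and $\varsigma\ge0$,
 \[
  \big\|\PG(\bx+\be+\varsigma\bxi)-\bx\big\|\le2\|\be\|+C\varsigma\sqrt K+2\delta .
 \]
 In this case, we call $\bxi$ {\em regular}.
\end{lemma}
\begin{proof}
 The map $\bz\mapsto(G(\bz)-\bx)/\max\{\|G(\bz)-\bx\|,\delta\}$ is $(L/\delta)$-Lipschitz. Its image $\mathcal T$ lies in the unit ball, and its covering number at scale $s\le1$ is at most $(3Lr/(\delta s))^k$. By Dudley's inequality and Gaussian concentration~\cite{blm}, the supremum of $\langle\bxi,\cdot\rangle$ over $\mathcal T$ is at most $C\sqrt K$ with probability at least $1-e^{-\Gamma}$.

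 Let $\bs$ be the projection before rounding. Since $\bx\in\Range(G)$, we have $\|\bs-\bx\|^2\le2\langle\be+\varsigma\bxi,\bs-\bx\rangle$. Thus either $\|\bs-\bx\|\le\delta$ or $\|\bs-\bx\|\le2\|\be\|+C\varsigma\sqrt K$. Rounding adds at most $\delta$.
\end{proof}

\begin{lemma}\label{lem:first}
 Suppose that $(\ba_i,\tilde y_i)_{i\le m'}$ are i.i.d.\ samples of a SIM with signal $\bx$, where $m'\ge m/3$, $|\tilde y_i|\le T$ and $\tilde\nu:=\bbE[\tilde y_i(g_i^2-1)]>0$. For a fixed unit vector $\bw$, with probability at least $1-10e^{-\Gamma}$, we have $|\bw^T\bV\bw-\tilde\nu\rho^2|\le CT\sqrt{K/m}$ and, if $\rho\ge c_0$,
 \[
  \big\|\PG(\bV\bw)-\bx\big\|\le\frac{CT}{c_0\tilde\nu}\sqrt{\frac Km}+2\delta .
 \]
\end{lemma}
\begin{proof}
 By~\eqref{eq:gauss},
 \[
  \bV\bw=\Big(\frac1{m'}\sum_i\tilde y_i(p_i^2-1)\Big)\bw+\Big(\frac1{m'}\sum_i\tilde y_ip_iv_i\Big)\bu+\varsigma\bxi,\qquad\varsigma\le\frac T{m'}\Big(\sum_ip_i^2\Big)^{1/2}.
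 \]
 Since $\bbE\bV=\tilde\nu\bx\bx^T$, the sum of the first two terms has mean $\tilde\nu\rho\bx$. By Lemma~\ref{lem:bern}, both coefficients are within $CT\sqrt{K/m}$ of their means, and $\varsigma\le CT/\sqrt m$. The first coefficient is $\bw^T\bV\bw$. Finally, positive rescaling does not change the nearest points in a subset of the sphere, so we may apply Lemma~\ref{lem:proj} to $\bV\bw/(\tilde\nu\rho)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:smooth} (Guarantees for Smooth Links)}

\subsection{Useful Lemmas for Theorem~\ref{thm:smooth}}

Fix $\bw\in\calW$. Let $\bbP'$ and $\bbE'$ be conditional on which cell each sample belongs to. Under $\bbP'$, the samples are independent, each $\hat p_i$ is uniform on its cell, and $(v_i,f_i)$ keeps its original law, independently of $p_i$. In a usable cell, $|p_i|\le A:=\Phi^{-1}(1-\alpha)$.

Consider a usable cell $j$. Given any value of $\hat p_{i_0}$ in $[j,j+1-\alpha)$, the cell is active with the same probability $\alpha^d\vol(\calU_\kappa)=N_\kappa/M$. Therefore, for every integrable function $\phi$,
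\begin{equation}\label{eq:unbiased}
 \frac1{N_\kappa}\sum_j\bbE'\big[\mathbf 1\{j\text{ active}\}\,\phi(p_{i_0},v_{i_0},f_{i_0})\big]=\bbE\big[\phi(p,v,f)\,\mathbf 1\{p\in\Omega\}\big].
\end{equation}
Here $(p,v,f)$ is a fresh sample, and $\Omega$ is the set of $p$ for which $M\Phi(p)\in[j,j+1-\alpha)$ for some usable $j$. We write $F_\kappa(\tau)=\bbE'\hat F_\kappa(\tau)$. The constants $C$ in the next two lemmas do not depend on $C_1$.

\begin{lemma}\label{lem:step}
 Fix an admissible $\kappa$ and $\tau\in\calD$, with $C_1$ sufficiently large. With probability at least $1-10e^{-\Gamma}$, we have $|\hat F_\kappa(\tau)-F_\kappa(\tau)|\le\alpha$ and $\bS_{\kappa,\tau}=S\bu+\varsigma\bxi$, where $\bxi$ is regular, $\varsigma\le C\tau/\sqrt{N_\kappa}$, and
 \begin{equation}\label{eq:Su}
  |S-\rho\vartheta\nu|\le4B\vartheta\Big(\sqrt{5\alpha}+\sqrt{F_\kappa(\tau)}\Big)+C\tau\sqrt{K/N_\kappa}.
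 \end{equation}
\end{lemma}
\begin{proof}
 \underline{The size of $\Omega$}: The number of samples in a cell is binomial with mean $m/M\ge8D/\alpha$. By Chebyshev's inequality, it is at most $D$ with probability at most $\alpha/2$. Moving one sample changes the number of such cells by at most one. By the bounded differences inequality, there are at most $\alpha M$ of them, except with probability $\exp(-\alpha^2M^2/(2m))\le e^{-\Gamma}$. Counting the two tails, these cells, and the last $\alpha$ fraction of each cell, we obtain
 \[
  \bbP(p\notin\Omega)\le(2\alpha+2/M)+\alpha+\alpha\le5\alpha .
 \]
 We condition on such an assignment of samples to cells.

 \underline{Fluctuations}: We have $S=N_\kappa^{-1}\sum_jZ_j$, where $Z_j=\mathbf 1\{j\text{ active}\}\,p_{i_0}\psi_\tau(R_j)v_{i_0}$. These variables are independent. Since activity does not depend on the $v_i$,
 \[
  \sum_j\bbE'|Z_j|^l\le N_\kappa(A\tau)^l\,\bbE|v|^l\le\tfrac{l!}2N_\kappa(A\tau)^l .
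 \]
 Lemma~\ref{lem:bern} gives $|S-\bbE'S|\le C\tau\sqrt{K/N_\kappa}$. Applied to indicators, and using $N_\kappa\ge C_1K$, it also gives $|\hat F_\kappa(\tau)-F_\kappa(\tau)|\le\alpha$ and shows that at most $2N_\kappa$ cells are active. Hence~\eqref{eq:gauss} holds with $\varsigma\le A\tau\sqrt{2/N_\kappa}$, and $\bxi$ is regular by Lemma~\ref{lem:proj}.

 \underline{The mean}: The residual $R_j$ depends on $v_{i_0}$ only through $y_{i_0}=f_{i_0}(\rho p_{i_0}+\vartheta v_{i_0})$. Gaussian integration by parts in $v_{i_0}$ gives
 \[
  \bbE'Z_j=\vartheta\,\bbE'\big[\mathbf 1\{j\text{ active},\,|R_j|\le\tau\}\;p_{i_0}f_{i_0}'(g_{i_0})\big].
 \]
 Let $\phi=pf'(g)$, where $g=\rho p+\vartheta v$. Then $\bbE\phi^2\le(4B)^2$, and another integration by parts yields
 \[
  \bbE\phi=\rho\,\bbE[gf'(g)]=\rho\,\bbE[(g^2-1)f(g)]=\rho\nu .
 \]
 By~\eqref{eq:unbiased} and the Cauchy--Schwarz inequality, dropping the restriction $|R_j|\le\tau$ changes $\bbE'S$ by at most $4B\vartheta\sqrt{F_\kappa(\tau)}$. The resulting quantity is $\vartheta\,\bbE[\phi\mathbf 1\{p\in\Omega\}]$, which is within $4B\vartheta\sqrt{5\alpha}$ of $\rho\vartheta\nu$.
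\end{proof}

Lemma~\ref{lem:step} holds for every admissible configuration. Smoothness is used only in the next lemma, which shows that some configuration has small residuals.

\begin{lemma}\label{lem:residual}
 Let $\kappa=(\lceil\beta\rceil,\lfloor\beta\rfloor,\gamma)$. Then $N_\kappa\ge c\,N(\gamma m^{-\beta})$, and $F_\kappa(\tau)\le\alpha$ whenever $\tau\ge C(\Delta+\sigma+\gamma m^{-\beta})$.
\end{lemma}
\begin{proof}
 The set $\{0<b_1'\le\cdots\le b_d'\le1,\ b_1'\cdots b_q'\le\gamma\}$ has volume at least $\Lambda_q(\gamma)/d!$, since the product of the $q$ smallest of $U_1,\ldots,U_d$ is at most $U_1\cdots U_q$. The map $b_l=2^{l-d}b_l'$ sends this set into $\calU_\kappa$. This proves the first claim.

 For the second, consider an active cell whose closure, on the scale of $p$, contains no breakpoint. Let $(b_l)\in\calU_\kappa$ be the vector in~\eqref{eq:active}, and let $\lambda_l=p_{i_l}-p_{i_0}$. The derivative $1/(M\varphi(p))$ of the map $\hat p\mapsto p$ is at most $C/m$ on the cell, and it varies there by a factor of at most $4/3$ when $m$ is large. Thus $\lambda_l\le Cb_l/m$ and $\lambda_{l+1}\ge\frac32\lambda_l$. By Lemma~\ref{lem:interp}, the interpolation error of $f_0$ is at most
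 \[
  Cm^{-\beta}\,b_1\cdots b_{d-1}b_d^{\beta-d+1}\le Cm^{-\beta}\,b_1\cdots b_q\le C\gamma m^{-\beta}.
 \]
 For each sample in the cell, $|g_i-p_i|\le\Delta(A+|v_i|)$. By Definition~\ref{def:F}, it follows that
 \[
  \bbE\big[|y_i-f_0(p_i)|\ \big|\ p_i\big]\le\bbE\big[|f_i(g_i)-f_i(p_i)|\ \big|\ p_i\big]+\sigma\le C\Delta+\sigma .
 \]
 The Lagrange weights are bounded, so the expectation of $|R_j|$ given all the $p_i$ is at most $C(\Delta+\sigma+\gamma m^{-\beta})$. By Markov's inequality, such cells contribute at most $\alpha/2$ to $F_\kappa(\tau)$. At most $2B$ cells meet a breakpoint, and they contribute at most $2B/M\le\alpha/2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:smooth}}

We work on the event of probability at least $1-e^{-K}$ described in Appendix~\ref{app:setup}.

\underline{The first step}: For $\tilde y=\psi_T(y)$, H\"older's inequality gives
\[
 |\tilde\nu-\nu|\le(\bbE y^2)^{1/2}\big(\bbE(g^2-1)^4\big)^{1/4}\,\bbP(|y|>T)^{1/4}\le3B\sqrt{B/T}.
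\]
Choose $T$ so that this is at most $1/(50B)\le\nu/50$. For $C_0$ large, Lemma~\ref{lem:first} then gives $\|\bx^{(0)}-\bx\|\le1/20$ and $|\nu/\hat\nu-1|\le1/20$.

\underline{One iteration}: Let $\bw\in\calW$ satisfy $\Delta\le1/20$. We first exhibit a good configuration. Let $C_3\ge1$ be a constant, let $\gamma$ be the smallest power of two that is at least $\min\{1,C_3m^\beta\bar s\}$, and let $\kappa^\circ=(\lceil\beta\rceil,\lfloor\beta\rfloor,\gamma)$. By Lemmas~\ref{lem:N} and~\ref{lem:residual}, we have $\gamma\in\calD$ and
\[
 N_{\kappa^\circ}\ge c\,N(C_3\bar s)\ge c\min\big\{m,\sqrt{C_3}\,K\big\}.
\]
Given $C_1$, we can therefore choose $C_3$ and $C_0$ so that $\kappa^\circ$ is admissible. We also have $N_{\kappa^\circ}\ge cN(\bar s)$ and $\sigma+\gamma m^{-\beta}+\delta\le4C_3\bar s$. Lemmas~\ref{lem:step} and~\ref{lem:residual} now give $\tau_{\kappa^\circ}\le C(\Delta+C_3\bar s)$. Hence the configuration $\kappa$ chosen by the algorithm satisfies
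\begin{equation}\label{eq:oracle}
 \tau_\kappa\sqrt{K/N_\kappa}\le\tau_{\kappa^\circ}\sqrt{K/N_{\kappa^\circ}}\le\frac{C\Delta}{\sqrt{C_1}}+CC_3\,\eps,
\end{equation}
where $C$ depends on neither $C_1$ nor $C_3$.

For the chosen $\kappa$, we have $\hat F_\kappa(\tau_\kappa)\le2\alpha$, and so $F_\kappa(\tau_\kappa)\le3\alpha$. By Lemma~\ref{lem:step},
\[
 \bw+\bS_{\kappa,\tau_\kappa}/\hat\nu=\bx+\be+(\varsigma/\hat\nu)\bxi,\qquad\be=\tfrac12\Delta^2\bw+(S/\hat\nu-\vartheta)\bu .
\]
Using~\eqref{eq:Su}, the bound $1/\hat\nu\le1.05B$, and $\sqrt\alpha=1/(500B^2)$, we obtain
\[
 \|\be\|\le\Delta\Big(\frac1{40}+\Big|\frac{\rho\nu}{\hat\nu}-1\Big|+17B^2\sqrt\alpha\Big)+C\tau_\kappa\sqrt{K/N_\kappa}\le\frac\Delta8+C\tau_\kappa\sqrt{K/N_\kappa}.
\]
Lemma~\ref{lem:proj} and~\eqref{eq:oracle}, with $C_1$ large, give
\begin{equation}\label{eq:contract}
 \|\bw^+-\bx\|\le\frac\Delta4+C\tau_\kappa\sqrt{K/N_\kappa}+2\delta\le\frac\Delta2+C\eps .
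\end{equation}

\underline{Induction}: Since $\eps\le\sqrt{K/m}$, the right-hand side of~\eqref{eq:contract} is at most $1/20$ for $C_0$ large. Moreover, $\bw^+\in\calW$. Thus~\eqref{eq:contract} applies at every iteration, which proves the theorem.\qed

\section{Proof of Theorem~\ref{thm:rank} (Guarantees for Monotone Links)}

In this section $\beta=D=1$, so that $N(s)=\min\{m,m^2s\}$, $s_*=K/m^2$ and $\delta=m^{-3}$.

\subsection{Useful Lemmas for Theorem~\ref{thm:rank}}

\begin{lemma}\label{lem:pairs}
 For fixed $\bw$ and $\omega$, the number of pairs in~\eqref{eq:rank} satisfies $N'\ge cN(\omega)$ with probability at least $1-2e^{-cN(\omega)}$.
\end{lemma}
\begin{proof}
 There are $J=1/\omega$ intervals, each of Gaussian measure at least $\varphi(2)\omega\ge\omega/20$. Suppose first that $J\le m/80$. With probability $1-e^{-cm}$, at least $m/40$ samples fall in $[1,2)$. At most $J$ of them are unpaired, so $N'\ge m/160$.

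 Now suppose that $J>m/80$, and reveal the samples one at a time. While fewer than $J/2$ intervals are occupied, the next sample occupies a new one with probability at least $1/40$. By the Chernoff bound, the first $\lfloor m/2\rfloor$ samples occupy at least $m/200$ intervals with probability $1-e^{-cm}$. Mark these intervals. While fewer than half of them have been hit by a later sample, the next sample hits a new marked interval with probability at least $m\omega/8000$. Thus, with probability $1-e^{-cm^2\omega}$, at least $\min\{m/400,cm^2\omega\}$ intervals contain two samples.
\end{proof}

\begin{lemma}\label{lem:rankstep}
 There are absolute constants $\alpha'$ and $C$ with the following property. Fix $\bw$ and a dyadic $\omega\le\alpha'$ such that $\Delta+\sigma\le\alpha'\omega$ and $N(\omega)\ge CK$. With probability at least $1-10e^{-\Gamma}$, the update~\eqref{eq:rank} satisfies
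 \[
  \|\bw^+-\bx\|\le\frac\Delta4+C\omega\sqrt{K/N(\omega)}+2\delta .
 \]
\end{lemma}
\begin{proof}
 Condition on the interval, if any, that contains each $p_i$, and assume the conclusion of Lemma~\ref{lem:pairs}. The pairs are then independent. We claim that each pair satisfies
 \begin{equation}\label{eq:rankmean}
  \frac\omega2\,\bbE\big[\sign(y_i-y_{i'})\,v_i\big]=\vartheta\big(1+O(\sqrt{\alpha'})\big).
 \end{equation}
 Both sides vanish if $\vartheta=0$, so let $\vartheta>0$. Let $[b,b+\omega)$ be the interval of the pair, and define
 \[
  \mu(s)=\bbE\,\sign\big(f_i(\rho s+\vartheta v_i)-y_{i'}\big).
 \]
 This is a Gaussian convolution of a bounded function. Hence it is smooth, and
 \[
  \bbE\big[\sign\big(f_i(\rho s+\vartheta v_i)-y_{i'}\big)v_i\big]=\frac\vartheta\rho\,\mu'(s).
 \]
 We average over $s=p_i$ and integrate by parts. Since $|\mu|\le1$ and $\varphi'/\varphi$ is bounded on $[1,2]$, this gives
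 \[
  \bbE\big[\sign(y_i-y_{i'})v_i\big]=\frac\vartheta\rho\cdot\frac{\int_b^{b+\omega}\mu'\varphi}{\int_b^{b+\omega}\varphi}=\frac{\vartheta}{\rho\omega}\big(\mu(b+\omega)-\mu(b)+O(\omega)\big).
 \]

 For $s\in[1,2]$, Definition~\ref{def:M} gives $\bbE|H(f(\rho s+\vartheta v))-s|\le\sigma+3\Delta\le3\alpha'\omega$. Take $s=b+\omega$. By Markov's inequality and the near-uniformity of $p_{i'}$, with probability $1-O(\sqrt{\alpha'})$ we have
 \[
  H\big(f_i(\rho s+\vartheta v_i)\big)\ge s-\sqrt{\alpha'}\omega>p_{i'}+\sqrt{\alpha'}\omega\ge H(y_{i'}).
 \]
 Since $H$ is nondecreasing, the sign equals $1$ on this event. Thus $\mu(b+\omega)=1-O(\sqrt{\alpha'})$. In the same way, $\mu(b)=-1+O(\sqrt{\alpha'})$. As $\rho=1-O(\alpha')$, this proves~\eqref{eq:rankmean}.

 By Lemma~\ref{lem:bern} and~\eqref{eq:gauss}, the argument of $\PG$ in~\eqref{eq:rank} is $\bx+\be+\varsigma\bxi$, with
 \[
  \|\be\|\le\tfrac12\Delta^2+C\sqrt{\alpha'}\Delta+C\omega\sqrt{K/N'},\qquad\varsigma\le\omega/\sqrt{N'} .
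 \]
 For $\alpha'$ small, Lemma~\ref{lem:proj} completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rank}}

By Markov's inequality, the label $\tilde y_i$ equals $\sign(|g_i|-|g_{m'+i}|)$ except with probability $O(\sqrt\sigma)$. For independent standard normal $g$ and $g'$,
\[
 \bbE\big[\sign(|g|-|g'|)(g^2-1)\big]=\tfrac12\bbE|g^2-g'^2|=2/\pi .
\]
Hence $\tilde\nu\ge2/\pi-C\sigma^{1/4}\ge1/2$ when $\sigma\le c$. For $c$ small and $C_0$ large, we also have $\omega_*\le\alpha'$. Writing $\Delta_t=\|\bx^{(t)}-\bx\|$, Lemma~\ref{lem:first} then gives $\Delta_0\le\alpha'\omega_0/2$.

Suppose that $\Delta_t\le\alpha'\omega_t/2$. By the definition of $\omega_*$, we have $\sigma\le\alpha'\omega_t/2$ and, if $C_0\ge C_2$, also $N(\omega_t)\ge C_2K$. For $C_2$ large, Lemma~\ref{lem:rankstep} yields
\[
 \Delta_{t+1}\le\frac{\alpha'\omega_t}8+\frac{C\omega_t}{\sqrt{C_2}}+2\delta\le\frac{\alpha'\omega_t}4\le\frac{\alpha'\omega_{t+1}}2 .
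\]
The lemma therefore applies at every iteration. For $t\ge2\log_2m$, we have $\omega_t=\omega_*\in[\bar s,C\bar s]$, and the lemma reads $\Delta_{t+1}\le\Delta_t/4+C\eps$. Since $\eps\ge m^{-2}$, it follows that $\Delta_t\le C\eps$ for all $t\ge4\log_2m$.\qed

\section{Proof of Theorem~\ref{thm:lower} (Lower Bound)}

We draw the link at random and apply Fano's inequality. Without noise, a single exact relation among the observations could identify $\bx$ in a finite set. We avoid such relations by making the link random at all scales below $1/m$.

\subsection{Useful Lemmas for Theorem~\ref{thm:lower}}

Let $q=\lfloor\beta\rfloor$, $d=\lceil\beta\rceil$ and $\beta'=(\beta+q+1)/2$. Then $\beta'>\beta$ and $a:=\beta'-q\in(0,1)$. Fix a smooth function $\chi$ that is supported on $[-1,1]$ and equals $1$ on $[-\frac12,\frac12]$. Put $\chi_i(z)=z^i\chi(z)$ and $\omega_l=2^{-l}/m$, and define
\begin{equation}\label{eq:h}
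 h(s)=s+c_1m^{-\beta}\sum_{l\ge0}2^{-l\beta'}\sum_{j\in\mathbb Z}\sum_{i=0}^q\zeta_{l,j,i}\;\chi_i(s/\omega_l-j).
\end{equation}
The coefficients $\zeta_{l,j,i}$ are i.i.d.\ with density $\cos^2(\pi z/2)$ on $[-1,1]$, whose Fisher information is $\pi^2$. The function $h$ is drawn once and is shared by all samples.

\begin{lemma}\label{lem:class}
 If $c_1$ is small enough, then for every realization of $h$ we have $\frac12\le h'\le\frac32$, and the link $f(s)=h(|s|)+\eta$ with $\eta\sim\calN(0,\sigma^2/4)$ belongs to $\calF(\beta,\sigma)\cap\calM(\sigma)$.
\end{lemma}
\begin{proof}
 For $0\le i\le d$, the $i$-th derivative of level $l$ in~\eqref{eq:h} is bounded by $Cc_1\omega_l^{\beta-i}2^{-l(\beta'-\beta)}$. Using $i=d-1$ and $i=d$, its $(d-1)$-th derivative is $(\beta-d+1)$-H\"older with constant $Cc_12^{-l(\beta'-\beta)}$. Summing over $l$, for small $c_1$ we find that $h$ is continuously differentiable, $|h(s)-s|\le\frac12$ and $|h'-1|\le\frac12$. The third condition of Definition~\ref{def:F} also holds for $f_0(s)=h(|s|)$, with one breakpoint at $0$.

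 Moreover, $\bbE y^2\le4$ and $\nu=\bbE[|g|h'(|g|)]\ge1/3$. Definition~\ref{def:M} holds with $H=h^{-1}$, which is $2$-Lipschitz.
\end{proof}

Let $g_2,\ldots,g_m$ be independent standard normal variables. For $s\ge0$, let $\mathsf P_s$ be the law of
\[
 Y=(g_2,\ldots,g_m,y_1,\ldots,y_m),\qquad y_1=h(s)+\eta_1,\quad y_i=h(|g_i|)+\eta_i\ \ (i\ge2),
\]
averaged over $h$. We write $\hel(\mathsf P,\mathsf Q)=\int(\sqrt{d\mathsf P}-\sqrt{d\mathsf Q})^2$ for the squared Hellinger distance.

\begin{lemma}\label{lem:hell}
 For all $s,s'\ge0$, with $\lambda=|s-s'|/\eps$, we have $m\,\hel(\mathsf P_s,\mathsf P_{s'})\le CK(\sqrt\lambda+\lambda^2)$.
\end{lemma}
\begin{proof}
 Let $x=|s-s'|>0$. We first condition on $g_2,\ldots,g_m$. Let $b_1\le\cdots\le b_{q+1}$ be the $q+1$ smallest of the numbers $\min\{1,m\,||g_i|-s|\}$, $i\ge2$, and set
 \[
  W=b_1\cdots b_q\,b_{q+1}^a .
 \]

 \underline{A direction that the other samples do not see}: Choose $l$ with $b_{q+1}/8<2^{-l}\le b_{q+1}/4$, and $j$ with $|s/\omega_l-j|\le\frac12$. The support of $\chi(\cdot/\omega_l-j)$ lies within distance $\frac32\omega_l<b_{q+1}/m$ of $s$. It therefore contains only the $q'$ nearest points $|g_i|$, for some $q'\le q$, after enlarging it to the interval of radius $\frac32\omega_l$ around $s$. Let $z_1,\ldots,z_{q'}\in[-2,2]$ be the values of $|g_i|/\omega_l-j$ at these points.

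 The coefficient vector of $\prod_{i\le q'}(z-z_i)$ has norm between $1$ and $3^q$. Normalize it to a unit vector $(e_0,\ldots,e_q)$, and let
 \[
  Q(\cdot)=c_1m^{-\beta}2^{-l\beta'}\sum_{i=0}^qe_i\,\chi_i(\cdot/\omega_l-j).
 \]
 Then $Q(|g_i|)=0$ for all $i\ge2$, and $|Q'|\le C$. Since $2^lb_i\le8$ for every $i\le q$,
 \begin{equation}\label{eq:Q}
  |Q(s)|\ge cm^{-\beta}2^{-l\beta'}\prod_{i\le q'}(2^lb_i)\ge cm^{-\beta}2^{-l\beta'}\prod_{i\le q}(2^lb_i)\ge cm^{-\beta}W .
 \end{equation}

 \underline{The conditional distance}: Let $\xi=\sum_ie_i\zeta_{l,j,i}$. Let $\Xi$ consist of the orthogonal component of this block of coefficients, together with all other blocks. Then $h=h_0+\xi Q$, where $h_0$ is determined by $\Xi$. In particular, the values $h(|g_i|)$, $i\ge2$, are determined by $\Xi$. By data processing, it suffices to compare the laws of $h(s)$ and $h(s')$ given $\Xi$, and to average over $\Xi$.

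 The conditional density $\varpi$ of $\xi$ has a Lipschitz and compactly supported square root. Its score is a directional score of the product density, so its Fisher information $\mathcal J$ satisfies $\bbE\mathcal J=\pi^2$. Suppose that $x\le c|Q(s)|$, so that $|Q|\ge|Q(s)|/2$ between $s$ and $s'$. For $z$ in this interval, the location--scale family $h_0(z)+\xi Q(z)$ has score
 \[
  -\frac{h'(z)\,(\varpi'/\varpi)(\xi)+Q'(z)}{Q(z)} .
 \]
 Its Fisher information is thus at most $C(\mathcal J+1)/Q(s)^2$. Integrating the derivative of the root density along the interval bounds the squared Hellinger distance by $C(\mathcal J+1)x^2/Q(s)^2$, which has mean at most $Cx^2/Q(s)^2$. If $x>c|Q(s)|$, the last bound is trivial.

 The squared distance is also at most $2$. When $\sigma>0$, revealing $h$ shows that it is at most $Cx^2/\sigma^2$. Combining these three bounds with~\eqref{eq:Q} and averaging over the $g_i$, we obtain
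 \begin{equation}\label{eq:hellW}
  \hel(\mathsf P_s,\mathsf P_{s'})\le Cx^2\,\bbE\big[\max\{x,\sigma,m^{-\beta}W\}^{-2}\big].
 \end{equation}

 \underline{The lower tail of $W$}: Each $m\,||g_i|-s|$ has density at most $2/m$. Summing over the choices of indices, the law of $(b_1,\ldots,b_{q+1})$ is bounded by the product of $q+1$ copies of the measure that consists of a unit mass at $1$ plus twice Lebesgue measure on $[0,1]$. On nonnegative nonincreasing functions, this measure is at most three times Lebesgue measure. By concavity of $\Lambda_q$,
 \[
  \bbP(W\le\gamma)\le3^{q+1}\,\bbE\,\Lambda_q\big(\gamma U_{q+1}^{-a}\big)\le\frac{3^{q+1}}{1-a}\,\Lambda_q(\gamma).
 \]

 \underline{Combining terms}: Let $\bar x=\max\{x,\sigma\}$. Since $N(z)/z$ is nonincreasing,~\eqref{eq:hellW} gives
 \[
  m\,\hel(\mathsf P_s,\mathsf P_{s'})\le Cx^2\int_{\bar x}^\infty\frac{N(z)}{z^3}\,dz\le Cx^2\,\frac{N(\bar x)}{\bar x^2}.
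 \]
 If $\sigma\ge s_*$, the right-hand side is at most $Cx^2N(\sigma)/\sigma^2=CK\lambda^2$. If $\sigma<s_*$, then $\eps=s_*$, and it is at most $CN(x)=CN(\lambda s_*)$. By Lemma~\ref{lem:N}, this is at most $CK\max\{\sqrt\lambda,\lambda\}$.
\end{proof}

The next lemma converts this two-point estimate into a bound on mutual information.

\begin{lemma}\label{lem:info}
 Let $\bp,\bv\sim\calN(\mathbf 0,\bI_m)$ be independent. Let $g_i=\rho p_i+\vartheta v_i$ with $\rho^2+\vartheta^2=1$ and $0\le\vartheta\le\eps$, and let $y_i=h(|g_i|)+\eta_i$ with $h$ as in~\eqref{eq:h}. Then $I(\bv;\by\,|\,\bp)\le CK\sqrt{\vartheta/\eps}$.
\end{lemma}
\begin{proof}
 By the chain rule, the independence of the coordinates, and symmetry,
 \[
  I(\bv;\by\,|\,\bp)\le m\,I(v_1;\by\,|\,\bp,v_2,\ldots,v_m)=m\,I(v_1;Y\,|\,p_1).
 \]
 Let $X_1,X_2,\ldots$ be the binary digits of $\Phi(v_1)$. These are independent fair bits that determine $v_1$, so
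 \[
  I(v_1;Y\,|\,p_1)=\sum_{l\ge1}I(X_l;Y\,|\,p_1,X_1,\ldots,X_{l-1}).
 \]
 For a fair bit whose output has conditional densities $\varpi_0$ and $\varpi_1$, bounding relative entropy by $\chi^2$-divergence shows that the mutual information is at most
 \[
  \int\frac{(\varpi_0-\varpi_1)^2}{2(\varpi_0+\varpi_1)}\le\int\big(\sqrt{\varpi_0}-\sqrt{\varpi_1}\big)^2 .
 \]
 Let $v^{(l)}$ be obtained from $v_1$ by flipping $X_l$. By joint convexity of $\hel$, the $l$-th term of the sum is at most
 \[
  \bbE\,\hel\big(\mathsf P_{|\rho p_1+\vartheta v_1|},\mathsf P_{|\rho p_1+\vartheta v^{(l)}|}\big).
 \]

 The standard normal variables $v_1$ and $v^{(l)}$ lie in the same one of $2^{l-1}$ intervals of equal Gaussian measure. By the Cauchy--Schwarz inequality, the unbounded intervals contribute at most $C2^{-l/2}$ to $\bbE|v_1-v^{(l)}|^2$. The bounded intervals have total length $O(\sqrt l)$, so they contribute at most $Cl2^{-l}$. Hence $\bbE|v_1-v^{(l)}|^2\le C2^{-l/2}$. Lemma~\ref{lem:hell} and Jensen's inequality now give
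 \[
  m\,I(v_1;Y\,|\,p_1)\le CK\sum_{l\ge1}\Big((\vartheta/\eps)^{1/2}\,2^{-l/8}+(\vartheta/\eps)^2\,2^{-l/2}\Big)\le CK\sqrt{\vartheta/\eps}.\qedhere
 \]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\underline{The generative model}: Let $\theta=c_2\eps$, where $c_2\le1/4$ is chosen below, and let $J=\lceil e^{K/8}\rceil$. Let $\bw^{(0)}$ be the first coordinate vector. Since $n-1\ge K$, the Varshamov--Gilbert bound provides unit vectors $\bu_1,\ldots,\bu_J$, orthogonal to $\bw^{(0)}$, with pairwise distances at least $1$.

By Lemma~\ref{lem:N}, $\eps\le\bar s\le\sigma+1/m$. The assumption on $Lr$ then gives
\[
 \frac{Lr}{2\theta}\ge\frac{2Lrm}{1+\sigma m}\ge\max\{Lr,m\}\ge\sqrt{Lrm}.
\]
By a volume argument, $B^k(r)$ contains at least $(Lr/(2\theta))^k\ge e^{K/2}$ points with pairwise distances at least $2\theta/L$. Choose $J$ of them, $\bz_1,\ldots,\bz_J$, and define
\[
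 G_0(\bz)=\bw^{(0)}+\sum_{j=1}^J\big(\theta-L\|\bz-\bz_j\|\big)_+\bu_j,\qquad G(\bz)=\frac{G_0(\bz)}{\|G_0(\bz)\|}.
\]
The summands are $L$-Lipschitz and are nonzero on disjoint open balls, so $G_0$ is $L$-Lipschitz. Since $\|G_0\|\ge1$, the same is true of $G$. Every point of its range has inner product at least $1/2$ with $\bw^{(0)}$. The signals
\[
 \bx_j=G(\bz_j)=\rho\bw^{(0)}+\vartheta\bu_j,\qquad\rho=(1+\theta^2)^{-1/2},\quad\vartheta=\rho\theta,
\]
satisfy $\min_\pm\|\bx_j\pm\bx_{j'}\|\ge\theta/2$ for $j\ne j'$.

\underline{Fano's inequality}: Let $\mathsf j$ be uniform on $\{1,\ldots,J\}$, let the signal be $\bx_{\mathsf j}$, and draw $h$ independently by~\eqref{eq:h}. Let $\bA$ have rows $\ba_i^T$, and put $\bp=\bA\bw^{(0)}$ and $\bv=\bA\bu_{\mathsf j}$. These are independent standard Gaussian vectors, and $\by$ depends on $(\mathsf j,\bA)$ only through them. As $\mathsf j$ is independent of $\bA$, Lemma~\ref{lem:info} gives
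\[
 I(\mathsf j;\bA,\by)=I(\mathsf j;\by\,|\,\bA)\le I(\mathsf j,\bA;\by\,|\,\bp)=I(\bv;\by\,|\,\bp)\le C\sqrt{c_2}\,K .
\]
By Fano's inequality, every estimate of $\mathsf j$ is wrong with probability at least
\[
 1-\frac{C\sqrt{c_2}\,K+\log2}{K/8},
\]
which exceeds $1/2$ when $c_2$ is small and $K$ is large.

An estimator with $\min_\pm\|\hat\bx\pm\bx_{\mathsf j}\|<\theta/4$ identifies $\mathsf j$. Hence every estimator has error at least $\theta/4=c_2\eps/4$ with probability greater than $1/2$, on average over $(\mathsf j,h)$. The same therefore holds for some fixed pair $(j,h)$. By Lemma~\ref{lem:class}, the corresponding link has the required form, which completes the proof.\qed

\end{document}
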